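# Sparse functional data with little or no measurement error: minimax rates and the number of observations needed per curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the existing theory of functional data, the parametric rate requires the number $N$ of observations per curve to grow polynomially with the number $n$ of curves. We show that, for smooth curves under a random design, this is an effect of measurement error. We assume independent observation times with an unknown density bounded above and below, random functions of Hölder smoothness $\beta$ in fourth mean, and a mean function of smoothness $p\ge\max(\beta,1)$. We determine the minimax squared $L_2$ risk for the mean function up to constants, jointly in $n$, $N$ and the error level $\sigma_\epsilon\in[0,1]$. If $\sigma_\epsilon=0$ and $N$ is fixed, this risk is of order $1/n$ if and only if $N\ge3$ and $\beta>3/2$. For the covariance function, the corresponding condition is $N\ge5$ and $\beta>3/2$. For $\beta\ge2$ and $N\ge\lfloor\beta\rfloor+3$, we also find the covariance rate at every error level within a logarithmic factor, and the exact boundary of its parametric regime.

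*Keywords:* functional data analysis; $L_2$ convergence; measurement error; minimax rate; phase transition

## 1. Introduction

Most methods of functional data analysis begin by estimating the mean and covariance functions; see the textbooks [7,14]. When each of $n$ curves is observed at $N$ independent random times, the theory is organized around a phase transition. For a mean function with $p$ derivatives, [4] found the minimax squared $L_2$ risk

$$(nN)^{-2p/(2p+1)}+n^{-1},\tag{1.1}$$

so that the parametric rate needs $N$ to be at least of order $n^{1/(2p)}$. Upper bounds for local polynomials are in [10,21] and for penalized splines in [19]. A boundary of the same kind separates "sparse" from "dense" data for the covariance function [3,20]. For common designs, see [2,4].

Our starting point is a conclusion drawn by Xiao [19] in his study of weighting schemes: sparse observations on the same curve may be treated as if they were independent. Methods that use the correlation are known to improve the constant in the variance [11,17]. However, the lower bounds behind this conclusion, from [4] to the recent [12], keep the error variance fixed and positive. The upper bounds for pooled smoothers do not improve as the errors vanish, because these smoothers treat the variation between curves as noise. The existing theory therefore does not say whether the slow rate comes from sparsity or from measurement error. This paper answers that question.

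First, we find the minimax rate for the mean function jointly in $n$, $N$ and the error level $\sigma_\epsilon$, for curves of any smoothness $\beta$ and a mean of smoothness $p\ge\max(\beta,1)$ (Theorem 3.1). The error variance is replaced by the *harmonic mean* of the variance with which an observation can be predicted from its neighbours on the same curve. Rate (1.1) is the case of fixed $\sigma_\epsilon>0$.

Second, without measurement error the phase transition disappears for $\beta>3/2$. Three observations per curve give the parametric rate for the mean function, and five give it for the covariance function. Neither number can be reduced, and no fixed $N$ suffices for $\beta\le3/2$ (Corollary 3.1 and Theorem 4.1).

Third, the gain persists under small errors. For $p=\beta=2$ and fixed $N\ge3$, the mean has the parametric rate exactly when $\sigma_\epsilon=O(n^{-1/4}\log n)$. The same holds for the covariance when $N\ge5$ (Corollary 3.2 and Theorem 4.2). For the mean, no linear smoother of the pooled data obtains any of this gain (Proposition 3.1).

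The gain comes from rare subjects. Suppose the curves are twice differentiable. Two observation times fall within distance $\delta$ with probability of order $\delta$, and the difference of the responses has variance of order $\delta^2$. Three times do so with probability of order $\delta^2$, and the second difference has variance of order $\delta^4$. The information per subject at scale $\delta$ is thus $\delta^{-1}$ from pairs and $\delta^{-2}$ from triples. There are $\delta^{-1}$ coefficients at this scale. Each dyadic scale therefore costs $1/n$ with pairs and a summable $\delta/n$ with triples.

The closest earlier phenomenon we know is that direct observations of derivatives can give root-$n$ rates in regression [6]. Here no derivatives are observed, and the fraction of subjects that nearly provide them tends to zero. Subtracting a nearest-neighbour prediction is the control variate idea of [9], which [13] applied to integrals of curves observed at many points. Our basis is the multiwavelet basis of [1], adapted to the design as in [8]. The new ingredients are weights that concentrate on close observation times, and a matching bound on the information carried by an arbitrary configuration of times (Lemma A.5).

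### 1.1. Functional data model

Let $\mathcal T=[0,1]$. For $1\le i\le n$ and $1\le j\le N$, we observe $T_{ij}\in\mathcal T$ and

$$Y_{ij}=\mu(T_{ij})+X_i(T_{ij})+\epsilon_{ij}.$$

The $X_i$ are zero-mean random functions with covariance function $\sigma(s,t)$, and we write $F_i=\mu+X_i$. The errors have standard deviation at most $\sigma_\epsilon\in[0,1]$. Both $N$ and $\sigma_\epsilon$ may depend on $n$, and $n\ge32$ throughout.

### 1.2. Notation

For $\beta>0$, put $q=\lceil\beta\rceil$ and $\alpha_k=1\wedge(\beta-k+1)$ for $1\le k\le q$. Thus $\alpha_1+\dots+\alpha_r=\beta\wedge r$. For a function $f$ from $\mathcal T$ into a Banach space, let

$$\|f\|_{\mathcal C^\beta}=\max_{k<q}\sup_t\|f^{(k)}(t)\|+\sup_{s\ne t}\frac{\|f^{(q-1)}(s)-f^{(q-1)}(t)\|}{|s-t|^{\alpha_q}}.$$

A random function is regarded as a map into $L_4(\mathbb P)$. Brownian motion then has $\beta=1/2$, and its integral has $\beta=3/2$.

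Divided differences are written $f[x_0,\dots,x_k]$, and $u_{(1)}\le\dots\le u_{(r)}$ are the ordered coordinates of $u\in\mathbb R^r$. We write $x\preceq y$ if $x\le Cy$, and $x\simeq y$ if $x\preceq y\preceq x$. Constants $c,C>0$ depend only on $\beta$, $p$ and the bound $M$ of Section 3, unless $N$ is said to be fixed.

### 1.3. Organization of the paper

Section 2 constructs the estimators. Sections 3 and 4 give the results for the mean and covariance functions. The Appendix contains all proofs, followed by the technical lemmas.

## 2. Weighted spline estimators

### 2.1. Mean function estimation

Let $a=1\vee\lfloor N/(4q)\rfloor$, $A=\{1,\dots,a\}$ and $B=\{a+1,\dots,N\}$. Observations indexed by $A$ are *targets*. Those indexed by $B$ are used to predict them. Let $\mathbb Q$ be the empirical distribution of the $na$ target times.

Let $m=\lceil p\rceil$, and let $\mathcal V_\ell$ be the space of piecewise polynomials of degree less than $m$ on the dyadic intervals of length $2^{-\ell}$. By Gram–Schmidt in $L_2(\mathbb Q)$, construct orthonormal bases $\Psi_0$ of $\mathcal V_0$ and $\Psi_\ell$ of $\mathcal V_\ell\ominus\mathcal V_{\ell-1}$, one dyadic interval at a time. Write $\delta=2^{-\ell}$. For $\ell\ge1$, each $\psi\in\Psi_\ell$ is supported on a dyadic interval $[t_\psi-\delta,t_\psi+\delta]$ and is orthogonal in $L_2(\mathbb Q)$ to all polynomials of degree less than $m$.

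Fix such a $\psi$, and put $r=q\wedge|B|$ and $\Delta=\delta\vee N^{-1}$. For subject $i$, take the first $r$ indices $j\in B$ with $|T_{ij}-t_\psi|\le\Delta$. Call their times $S_1,\dots,S_r$, in order of increasing distance from $t_\psi$, and let $D_k=\delta\vee|S_k-t_\psi|$. The subject is *usable* if these $r$ times exist and

$$|S_k-S_l|\ge D_k/(4q)\qquad\text{for all }l<k.\tag{2.1}$$

For a usable subject, let $\pi_i$ be the polynomial of degree less than $r$ through these $r$ observations, and set

$$w_i=\Big(\sigma_\epsilon^2+\prod_{k=1}^rD_k^{2\alpha_k}\Big)^{-1}.$$

For other subjects, set $\pi_i=0$ and $w_i=0$. If $\ell=0$ or $r=0$, set $\pi_i=0$ and $w_i=1$ for all $i$. Define

$$U_i=\frac1a\sum_{j\in A}\psi(T_{ij})\{Y_{ij}-\pi_i(T_{ij})\},\qquad \widehat\theta_\psi=\frac{\sum_iw_iU_i}{\sum_iw_i}.$$

The estimator $\widehat\mu$ is $\sum_{\ell\le L}\sum_{\psi\in\Psi_\ell}\widehat\theta_\psi\psi$, truncated pointwise to $[-M,M]$. The level $L$ is given in Theorem 3.1. Here and below, an estimator is set to zero if a basis does not exist or a denominator vanishes.

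### 2.2. Covariance function estimation

Let $N\ge4$ and $\beta>3/2$. We first estimate $\Gamma(s,t)=\mathbb E\{F_i(s)F_i(t)\}$. Use two target sets, $A$ and $A'=\{a+1,\dots,2a\}$, with empirical distributions $\mathbb Q,\mathbb Q'$ and bases $\Psi_\ell,\Psi'_\ell$. For $N\ge5$, let $B_-=\{2a+1,\dots,3a\}$ and $B_+=\{3a+1,\dots,N\}$. For $N=4$, let $B_-=\emptyset$ and $B_+=\{3,4\}$. Put $r_\pm=q\wedge|B_\pm|$.

For $\psi\in\Psi_\ell$ and $\psi'\in\Psi'_{\ell'}$, form $(U_i,w_i)$ and $(U_i',w_i')$ as in Section 2.1. If $\ell\ge\ell'$, then $\psi$ uses $B_+$ and $\psi'$ uses $B_-$. Otherwise the two sets are exchanged. Let

$$\widehat\theta_{\psi\psi'}=\frac{\sum_iw_iw_i'U_iU_i'}{\sum_iw_iw_i'}.$$

The estimator $\widehat\Gamma$ is the sum of $\widehat\theta_{\psi\psi'}\,\psi\otimes\psi'$ over the pairs of levels given in (4.1), truncated pointwise to $[-4M^2,4M^2]$. Finally, $\widehat\sigma=\widehat\Gamma-\widehat\mu\otimes\widehat\mu$.

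## 3. Asymptotic properties of mean function estimator

Fix $\beta>0$, $p\ge\beta\vee1$ and $M\ge3$.

**Assumption 1.** The $X_i$ are independent, identically distributed and jointly measurable, with $\|X_i\|_{\mathcal C^\beta}\le M$. Also $\|\mu\|_{\mathcal C^p}\le M$.

**Assumption 2.** The errors are independent and identically distributed, independent of the $X_i$, with $\mathbb E\epsilon_{ij}=0$, $\mathbb E\epsilon_{ij}^2\le\sigma_\epsilon^2$ and $\mathbb E\epsilon_{ij}^4\le M\sigma_\epsilon^4$.

**Assumption 3 (Random independent design).** The $T_{ij}$ are independent of each other, of the $X_i$ and of the errors. They have a common unknown density $\rho$ with $M^{-1}\le\rho\le M$.

No smoothness of $\rho$ is required. Define

$$R_\mu=\inf_{\widetilde\mu}\sup\mathbb E\|\widetilde\mu-\mu\|_{L_2}^2,\qquad R_\sigma=\inf_{\widetilde\sigma}\sup\mathbb E\|\widetilde\sigma-\sigma\|_{L_2}^2.$$

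The infima are over all estimators, and the suprema are over all distributions satisfying Assumptions 1–3.

For $0\le r\le q$, $0<h\le1$ and $z\ge0$, let

$$\Lambda_r(h,z)=\int_{[0,1]^r}\frac{du}{z^2+\prod_{k=1}^r(u_{(k)}\vee h)^{2\alpha_k}},\qquad \gamma_{\ell,r}=\frac{N^{-2\beta}}{\Lambda_r(1\wedge N2^{-\ell},\,\sigma_\epsilon N^\beta)},$$

with $\Lambda_0=(z^2+1)^{-1}$. We call $\gamma_\ell=\gamma_{\ell,\,q\wedge(N-1)}$ the *effective error variance* at level $\ell$. It lies between $\sigma_\epsilon^2$ and $\sigma_\epsilon^2+N^{-2\beta}$.

**Theorem 3.1 (Mean function: minimax $L_2$ rate).** *Under Assumptions 1–3, uniformly in $n$, $N\ge1$ and $\sigma_\epsilon\in[0,1]$,*

$$R_\mu\simeq\frac1n+\sum_{\ell\ge0}\min\Big\{4^{-p\ell},\ \frac{2^\ell\gamma_\ell}{nN}\Big\}.\tag{3.1}$$

*The rate is attained by $\widehat\mu$ when $L$ is the largest integer with $4^{-pL}\ge n^{-1}\vee\{2^L\gamma_L/(nN)\}$. The lower bound holds already for Gaussian $X_i$, Gaussian errors and the uniform design.*

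In (3.1), $1/n$ is the variation between subjects, and $4^{-p\ell}$ is the squared bias from omitting level $\ell$. The remaining term is the variance from estimating that level. For fixed $\sigma_\epsilon>0$, the $\gamma_\ell$ are bounded above and below, and (3.1) reduces to (1.1).

### 3.1. Negligible measurement error

**Corollary 3.1 (Mean function: negligible error).** *Under Assumptions 1–3, if $N\ge2$ and $\sigma_\epsilon\le n^{-1/2}$, then $R_\mu\simeq n^{-1}+E_n$ with $E_n$ as in Table 1. In particular, for fixed $N$, $R_\mu=O(1/n)$ if and only if $N\ge3$ and $\beta>3/2$.*

**Table 1.** Minimax rates for the mean function with negligible measurement error

| Case | $E_n$ | Condition for the rate $1/n$ |
|---|---|---|
| $\beta<1/2$ | $(nN^{2\beta+1})^{-2p/(2p+1)}$ | $N\succeq n^{1/\{2p(2\beta+1)\}}$ |
| $\beta=1/2$ | $(nN^2\log n)^{-2p/(2p+1)}$ | $N\succeq n^{1/(4p)}(\log n)^{-1/2}$ |
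| $1/2<\beta<1$ | $(nN^2)^{-p/(p+1-\beta)}$ | $N\succeq n^{(1-\beta)/(2p)}$ |
| $1\le\beta<3/2$ | $\log n/(nN^{2\beta})$ | $N\succeq(\log n)^{1/(2\beta)}$ |
| $\beta=3/2$, $N\ge3$ | $\log\log n/(nN^3)$ | $N\succeq(\log\log n)^{1/3}$ |
| $\beta\ge3/2$, $N=2$ | $\log n/n$ | never |
| $\beta>3/2$, $N\ge3$ | $0$ | always |

For Lipschitz curves, passing from one observation per curve to two changes the rate from $n^{-2p/(2p+1)}$ to $\log n/n$. Nothing similar can happen on a common grid, where $\mu$ is not identified between the grid points.

### 3.2. General measurement error

Let $b=\lfloor\beta\rfloor\wedge(N-1)$ and

$$\nu=\frac1N\Big[\sigma_\epsilon^2+\frac{\sigma_\epsilon N^{-\beta}}{\log^{b-1}\{e+1/(\sigma_\epsilon N^\beta)\}}\Big],\tag{3.2}$$

with $\nu=0$ if $\sigma_\epsilon=0$.

**Corollary 3.2 (Mean function: every error level).** *Under Assumptions 1–3, if $\beta\ge2$ and $N\ge3$, then*

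$$R_\mu\simeq n^{-1}+(\nu/n)^{2p/(2p+1)}.$$

The boundary between sparse and dense data is therefore $\nu\simeq n^{-1/(2p)}$. Once $\sigma_\epsilon<N^{-\beta}$, the error enters $\nu$ through its standard deviation rather than its variance.

Call $\widetilde\mu$ a *pooled linear smoother* if $\widetilde\mu=\sum_{i,j}Y_{ij}W(\cdot\,;T_{ij},\mathcal P)$, where $\mathcal P$ is the unlabelled set of all observation times. This class contains local polynomials and the penalized splines of [19], with equal weight per observation or per subject and any deterministic tuning.

**Proposition 3.1 (Pooled smoothers).** *For every $\beta$ and $\sigma_\epsilon$, the maximum risk of a pooled linear smoother under Assumptions 1–3 is at least $c(nN)^{-2p/(2p+1)}$.*

If $\sigma_\epsilon$ is unknown, compute $\widehat\mu_k$ from half of the subjects with $2^{-k}$ in place of $\sigma_\epsilon$, for $0\le k\le\lceil\frac12\log_2n\rceil$. Let $\widehat k$ minimize the average of $\{Y_{i1}-\widehat\mu_k(T_{i1})\}^2$ over the other half.

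**Proposition 3.2 (Unknown error level).** *Under Assumptions 1–3, $\mathbb E\|\widehat\mu_{\widehat k}-\mu\|_{L_2}^2\preceq R_\mu+\log n/n$.*

## 4. Asymptotic properties of covariance function estimator

Assumption 1 gives $\sigma$ smoothness $\beta$ in each argument, and we impose nothing further. Define $V_{\ell,r}=4^{-\beta\ell}+2^\ell\gamma_{\ell,r}/N$. Let $L_\sigma$ be the smallest integer with $4^{\beta L_\sigma}\ge n\log n$. The estimator $\widehat\Gamma$ uses the pairs of levels that satisfy

$$\ell+\ell'\le L_\sigma,\qquad n^{-1}V_{\ell\vee\ell',r_+}V_{\ell\wedge\ell',r_-}\le4^{-\beta(\ell+\ell')}.\tag{4.1}$$

All upper bounds in this section are attained by $\widehat\sigma$.

### 4.1. No measurement error

**Theorem 4.1 (Covariance function: five observations per curve).** *Under Assumptions 1–3, let $\sigma_\epsilon=0$ and let $N\ge2$ be fixed.*

*(a) $R_\sigma=O(1/n)$ if and only if $N\ge5$ and $\beta>3/2$.*

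*(b) If $N=4$ and $\beta\ge2$, then $R_\sigma\simeq\log n/n$.*

*(c) If $N\le3$, then $R_\sigma\succeq n^{-1+\eta}$ for some $\eta>0$ depending on $\beta$.*

One might expect six observations to be needed, a triple for each argument. Five suffice because only the argument with the finer resolution needs a triple.

### 4.2. General measurement error

**Theorem 4.2 (Covariance function: every error level).** *Under Assumptions 1–3, let $\beta\ge2$ and $N\ge\lfloor\beta\rfloor+3$, and let $\nu$ be as in (3.2). Then*

$$\frac1n+\Big(\frac\nu n\Big)^{\frac{2\beta}{2\beta+1}}\preceq R_\sigma\preceq\frac1n+\Big(\frac\nu n\Big)^{\frac{2\beta}{2\beta+1}}\big(1+\nu^{1/2}\log n\big).$$

*The bounds agree when $\nu\preceq(\log n)^{-2}$. In particular, $R_\sigma=O(1/n)$ if and only if $\nu=O(n^{-1/(2\beta)})$.*

We do not determine the exact covariance rate in the remaining cases, such as $N\le3$ or $\beta\le3/2$. Uniform convergence, unequal numbers of observations and adaptation to $\beta$ and $p$ are also not treated.

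## Appendix: Technical proofs

### A.1. Proofs of theorems for mean function estimation

**Notation.** Let $\mathcal F$ be generated by the empirical distributions of the target sets and by all non-target times. Let $\mathcal G$ be generated by $\mathcal F$, the $X_i$ and the non-target errors. The bases and weights are $\mathcal F$-measurable, and the $\pi_i$ are $\mathcal G$-measurable. Let $P_L$ be the $L_2(\mathbb Q)$ projection onto $\mathcal V_L$. For a given $\psi$, put

$$\xi_i=\int F_i\psi\,d\mathbb Q,\qquad e_i=\frac2a\Big\{\sigma_\epsilon^2+\int\psi^2(F_i-\pi_i)^2\,d\mathbb Q\Big\}.$$

For the lower bounds, let $\beta'=\beta$ if $\beta$ is not an integer, and $\beta'=\beta+1/4$ otherwise. Let $Z$ be the centred stationary Gaussian process on $\mathbb R$ with spectral density $(1+y^2)^{-\beta'-1/2}$. The spectral representation shows that its $\mathcal C^\beta$ norm on $\mathbb R$ is finite. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{\beta'+1/2}(\mathbb R)$. For a finite set $\mathcal S$,

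$$\mathcal J(g;\mathcal S):=g(\mathcal S)^\top\mathrm{var}\{Z(\mathcal S)\}^{-1}g(\mathcal S)=\min\{\|f\|_{\mathcal H}^2:f=g\text{ on }\mathcal S\};$$

see [18, Chapters 10 and 13]. A change of variables in the Fourier transform gives

$$\|f(\cdot/h)\|_{\mathcal H}^2\le(h\vee h^{-2\beta'})\|f\|_{\mathcal H}^2.\tag{A.1}$$

By translating and dyadically dilating a Daubechies wavelet [5], we obtain $\phi\in C^{m+2}(\mathbb R)$, supported in $[0,1]$ and with integral zero, such that the functions $\phi_{\ell k}(t)=2^{\ell/2}\phi(2^\ell t-k)$ are orthonormal for $\ell\ge0$ and $0\le k<2^\ell$.

We use Assouad's lemma in the following form, which follows from a two-point test in each coordinate [16, Section 2.7]. Suppose the distributions are indexed by sign vectors $\omega$, and the estimand has coefficients $\omega_j\theta_j$ in an orthonormal system. If changing any one sign gives Kullback–Leibler divergence at most $1/2$, then the maximum squared $L_2$ risk is at least $\frac14\sum_j\theta_j^2$.

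**Proof of Theorem 3.1.** Let $\tau_\ell$ be the $\ell$th summand in (3.1), and put $\zeta_\ell=4^{p\ell}2^\ell\gamma_\ell/(nN)$. Then $\tau_\ell=4^{-p\ell}(1\wedge\zeta_\ell)$. By Lemma A.4(a) and $p\ge\beta$,

$$0<\zeta_0\le1,\qquad\zeta_{\ell+1}\ge2\zeta_\ell.\tag{A.2}$$

*Upper bound.* We have $2^L\le n^{1/(2p)}$ and $q<2p$. Let $\mathcal E\in\mathcal F$ be the event on which Lemma A.1 holds and $\sum_iw_i\ge n\mathbb Ew_1/2$ for every $\psi$ of level at most $L$. By Lemma A.2 and Chernoff's inequality,

$$\mathbb P(\mathcal E^c)\preceq n^{-1}+2^L\exp(-cn2^{-qL})\preceq n^{-1}.$$

Since $\widehat\mu$ is bounded, $\mathcal E^c$ contributes $O(1/n)$ to the risk.

On $\mathcal E$, Lemma A.3 gives $\mathbb E(\widehat\theta_\psi\mid\mathcal F)=\int\mu\psi\,d\mathbb Q$. The $\xi_i$ are independent given $\mathcal F$, so the same lemma gives

$$\mathrm{var}(\widehat\theta_\psi\mid\mathcal F)\le\frac{\sum_iw_i^2\,\mathbb E(\xi_i^2+e_i\mid\mathcal F)}{(\sum_iw_i)^2}\preceq\frac{2^{-\ell}V_{\ell,r}}n,$$

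where $r=q\wedge(N-1)$. Level $\ell$ has at most $m2^\ell$ basis functions, and truncation does not increase the loss. By Lemma A.1,

$$\mathbb E\|\widehat\mu-\mu\|_{L_2}^2\preceq4^{-pL}+\frac1n+\sum_{\ell\le L}\frac{2^\ell\gamma_\ell}{nN}.$$

By (A.2), the last sum equals $\sum_{\ell\le L}\tau_\ell$. By the maximality of $L$, either $4^{-p(L+1)}<1/n$ or $4^{-p(L+1)}=\tau_{L+1}$. This proves the upper bound.

*Lower bound.* A constant $\mu$ and constant Gaussian $X_i$ give $R_\mu\succeq1/n$. For the sum, take the uniform design and Gaussian errors of variance $\sigma_\epsilon^2$. Let the $X_i$ be copies of $c_0N^{-\beta}Z(N\,\cdot)$, with $c_0$ small enough that $\|X_i\|_{\mathcal C^\beta}\le1$ for all $N$. Let $L_*$ be the first level with $\zeta_\ell\ge1$, and set

$$\mu_\omega=\kappa\sum_{\ell\le L_*}(2^{-\ell}\tau_\ell)^{1/2}\sum_k\omega_{\ell k}\phi_{\ell k}.\tag{A.3}$$

By (A.2), $\|\mu_\omega\|_{\mathcal C^p}\preceq\kappa\sum_{\ell\le L_*}(1\wedge\zeta_\ell)^{1/2}\preceq\kappa$. The norm is thus at most 1 for a small constant $\kappa$. Also $\sum_{\ell>L_*}\tau_\ell\preceq\tau_{L_*}$.

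Write $\underline T$ and $\underline Y$ for the data of one subject, and let

$$\mathcal I=\phi_{\ell k}(\underline T)^\top\mathrm{var}(\underline Y\mid\underline T)^{-1}\phi_{\ell k}(\underline T).$$

Changing $\omega_{\ell k}$ gives divergence $2n\kappa^22^{-\ell}\tau_\ell\,\mathbb E\mathcal I$. By Assouad's lemma, it suffices to prove

$$\mathbb E\mathcal I\preceq N/\gamma_\ell.\tag{A.4}$$

Let $J=[k\delta,(k+1)\delta]$, $h=N\delta$, $z=\sigma_\epsilon N^\beta$ and $g(x)=\phi(x/h-k)$. Dropping either of the two components of the variance matrix gives

$$\mathcal I\preceq\delta^{-1}N^{2\beta}\min\big[z^{-2}\,\#\{j:T_j\in J\},\ \mathcal J(g;N\underline T)\big],\tag{A.5}$$

where the first entry is omitted if $z=0$. If $h>1$, then $\mathcal J\preceq h$ by (A.1), and the count has mean $h$. Hence $\mathbb E\mathcal I\preceq N^{2\beta+1}/(z^2+1)=N/\gamma_\ell$.

Now let $h\le1$. For $T_j\in J$, let $v_j$ be the product in Lemma A.5 with $x_0=NT_j$, so that $\mathcal J\preceq1/v_j$. If no time lies in $J$, then $\mathcal I=0$. Thus (A.5) implies

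$$\mathcal I\preceq\delta^{-1}N^{2\beta}\sum_{j:T_j\in J}(z^2+v_j)^{-1}.$$

Let $\Lambda'$ be defined like $\Lambda$ with $\beta'$ in place of $\beta$, and let $r'=\lceil\beta'\rceil\wedge(N-1)$. Given $T_j$, the rescaled distances $N|T_l-T_j|$ are independent with densities at most $2/N$. The product $v_j$ depends only on those of the $r'$ smallest distances that are below 1. Summing over the possible sets of such indices,

$$\mathbb E\{(z^2+v_j)^{-1}\mid T_j\}\le\sum_{l=0}^{r'}\binom{N-1}l\Big(\frac2N\Big)^l\Lambda'_l(h,z)\le e^2\Lambda'_{r'}(h,z).$$

We have $\Lambda'_{r'}=\Lambda_r$ unless $\beta$ is an integer and $r'=q+1$. In that case, integrating out the largest coordinate gives

$$\Lambda'_{q+1}\le(q+1)\Lambda_q\int_0^1u^{-1/2}\,du.$$

In all cases, $\mathbb E\mathcal I\preceq N^{2\beta+1}\Lambda_r(h,z)$, which is (A.4). This lower bound used $p\ge\beta$ but not $p\ge1$. □

**Proof of Corollary 3.1.** The levels with $2^\ell\le N$ or $4^{-p\ell}\le1/n$ contribute $O(1/n)$ to (3.1). At every other level, $\sigma_\epsilon^2N^{2\beta}\le(N2^{-\ell})^{2\beta}$, so $\gamma_\ell$ is within a factor 2 of its value at $\sigma_\epsilon=0$. We may therefore take $\sigma_\epsilon=0$.

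For $2^\ell>N$, Lemma A.4(b) gives the order of $2^\ell\gamma_\ell/N$ in the first six rows as

$$\frac{2^\ell}{N^{2\beta+1}},\quad\frac{2^\ell}{N^2\log(e2^\ell/N)},\quad\frac{2^{(2-2\beta)\ell}}{N^2},\quad\frac1{N^{2\beta}},\quad\frac1{N^3\log(e2^\ell/N)},\quad1.$$

In the last row it is $O(2^{-(2\alpha_2-1)\ell})$, which is summable. The first three sequences grow geometrically, so the sum in (3.1) has the order of its largest term, up to $O(1/n)$. The next three are summed over $N<2^\ell<n^{1/(2p)}$.

Consider the rows whose entries contain logarithms. If $N\le n^{1/(4p)}$, then $\log(2^\ell/N)\simeq\log n$ at the highest relevant level. For larger $N$, both the sum and the table entry are $O(1/n)$. □

**Proof of Corollary 3.2.** Lemma A.4(d) gives

$$2^\ell\nu\preceq2^\ell\gamma_\ell/N\preceq2^\ell\nu+2^{-\ell/2}.$$

Insert this in (3.1), and use $\sum_\ell\min(4^{-p\ell},2^\ell y)\simeq y^{2p/(2p+1)}$ for $0\le y\le1$. □

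**Proof of Proposition 3.1.** Take the uniform design, no errors, and $X_i$ constant in $t$ and standard normal. Given $\mathcal P$, the bias does not depend on the subject labels, and the labels are assigned uniformly at random. With $W_1,\dots,W_{nN}$ denoting the weight functions, the integrated variance given $\mathcal P$ is

$$\sum_k\|W_k\|_{L_2}^2+\frac{N-1}{nN-1}\sum_{k\ne l}\langle W_k,W_l\rangle\ge\frac12\sum_k\|W_k\|_{L_2}^2.$$

The risk is thus at least half the risk of the same smoother in regression with $nN$ independent standard normal errors. The minimax risk of that problem has order $(nN)^{-2p/(2p+1)}$ [15]. □

**Proof of Proposition 3.2.** Let $k_*$ be the largest candidate with $2^{-k}\ge\sigma_\epsilon$. Then $2^{-k_*}\le2\sigma_\epsilon\vee n^{-1/2}$. Doubling the error level multiplies $\gamma_\ell$ by at most 4. Together with the first paragraph of the proof of Corollary 3.1, this shows that $\widehat\mu_{k_*}$ has risk $O(R_\mu)$.

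Condition on the first half of the subjects, and let $d_k=\|\widehat\mu_k-\mu\|_{L_2(\rho)}$. The criterion at $k$ minus the criterion at $k_*$ has mean $d_k^2-d_{k_*}^2$ and variance at most $C(d_k+d_{k_*})^2/n$. Write its centred part as $(d_k+d_{k_*})G_k$. Then $d_{\widehat k}\le d_{k_*}+\max_k|G_k|$, and $\mathbb E\max_kG_k^2\le\sum_k\mathbb EG_k^2\preceq\log n/n$. □

### A.2. Proofs of theorems for covariance function estimation

**Proof of Theorems 4.1 and 4.2.** *Step 1: a general upper bound.* Here $\beta>3/2$, so $q<2\beta$ and $2^{L_\sigma}\preceq n^{1/2}$. The weights $w_i$ and $w_i'$ are independent. As before, outside an event of probability $O(1/n)$, Lemma A.1 holds for both target sets, and $\sum_iw_iw_i'\ge n\mathbb Ew_1\mathbb Ew_1'/2$ whenever $\ell+\ell'\le L_\sigma$.

Put $c_i=w_iw_i'/\sum_kw_kw_k'$. Given $\mathcal G$, the vectors $(U_i)$ and $(U_i')$ are independent. Conditioning on the second vector and applying Lemma A.3 twice gives

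$$\mathbb E(\widehat\theta_{\psi\psi'}\mid\mathcal G)=\sum_ic_i\xi_i\xi_i',\qquad\mathrm{var}(\widehat\theta_{\psi\psi'}\mid\mathcal G)\le\sum_ic_i^2\{e_i(\xi_i'^2+e_i')+\xi_i^2e_i'\}.$$

Given $\mathcal F$, the estimator is therefore unbiased for $\theta_{\psi\psi'}=\iint\Gamma\,(\psi\otimes\psi')\,d\mathbb Q\,d\mathbb Q'$. For $\ell\ge\ell'$, the Cauchy–Schwarz inequality and Lemma A.3 give

$$\mathrm{var}(\widehat\theta_{\psi\psi'}\mid\mathcal F)\le\sum_ic_i^2\,\mathbb E\{(\xi_i^2+e_i)(\xi_i'^2+e_i')\mid\mathcal F\}\preceq\frac{2^{-\ell-\ell'}V_{\ell,r_+}V_{\ell',r_-}}n.$$

The case $\ell<\ell'$ is symmetric.

Apply Lemma A.1 to $F_i$. The sum of $\theta_{\psi\psi'}^2$ over a pair of levels is $O(4^{-\beta(\ell+\ell')})$, and $\Gamma$ is uniformly within $O(2^{-\beta L_\sigma})$ of its projection onto $\mathcal V_{L_\sigma}\otimes\mathcal V_{L_\sigma}$. The norm equivalence in that lemma extends to this tensor product. The pairs with $\ell+\ell'>L_\sigma$ contribute $O(L_\sigma4^{-\beta L_\sigma})=O(1/n)$. Finally, $\|\widehat\mu\otimes\widehat\mu-\mu\otimes\mu\|_{L_2}\le2M\|\widehat\mu-\mu\|_{L_2}$. Hence

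$$\mathbb E\|\widehat\sigma-\sigma\|_{L_2}^2\preceq R_\mu+\sum_{\ell'\le\ell\le L_\sigma}\min\Big\{4^{-\beta(\ell+\ell')},\ \frac{V_{\ell,r_+}V_{\ell',r_-}}n\Big\}.\tag{A.6}$$

*Step 2: evaluation.* We always have $r_+\ge2$, and $r_-\ge1$ if $N\ge5$.

Let $\sigma_\epsilon=0$. Then $R_\mu\preceq1/n$, and Lemma A.4 gives $V_{\ell,r_+}\preceq2^{-(2\alpha_2-1)\ell}$ with $2\alpha_2>1$. If $N\ge5$, then $V_{\ell',r_-}\preceq1$, so (A.6) is $O(1/n)$. If $N=4$ and $\beta\ge2$, then $V_{\ell,r_+}V_{\ell',0}\preceq2^{\ell'-\ell}$, so (A.6) is $O(\log n/n)$.

Under the conditions of Theorem 4.2, $r_+\ge b=\lfloor\beta\rfloor$. Lemma A.4(d) then gives $V_{\ell,r_+}\preceq2^{-\ell/2}+2^\ell\nu$. With $z=\sigma_\epsilon N^\beta$, we have $N^{-2\beta-1}(z^2+z)\preceq\nu^{3/4}$, as one checks separately for $z\le1$ and $z>1$, using $\nu\le2$. So Lemma A.4(c) gives $V_{\ell',r_-}\preceq1+2^{\ell'}\nu^{3/4}$. Since $2^{\ell/2}\nu^{3/4}\le2^\ell\nu+2^{-\ell}$, we obtain for $\ell'\le\ell$

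$$V_{\ell,r_+}V_{\ell',r_-}\preceq2^{-\ell/2}+2^{\ell+\ell'}\nu(2^{-\ell'}+\nu^{3/4}).$$

The first term contributes $O(1/n)$ to (A.6). For each $\ell'$, the second contributes at most a constant times

$$\{\nu(2^{-\ell'}+\nu^{3/4})/n\}^{2\beta/(2\beta+1)}.$$

Sum over $\ell'\le L_\sigma$, use $2\beta/(2\beta+1)\ge4/5$, and bound $R_\mu$ by Corollary 3.2. This gives the upper bound of Theorem 4.2.

*Step 3: reduction from the mean.* Constant Gaussian $X_i$ with variance $1$ or $1+n^{-1/2}$ give $R_\sigma\succeq1/n$. Next take the models (A.3), with $\beta$ in place of $p$. Replace $Y_{ij}$ by $\varsigma_i(1+Y_{ij})$, where the $\varsigma_i$ are independent random signs. The new data satisfy Assumptions 1–3, with mean zero and covariance

$$(1+\mu_\omega)\otimes(1+\mu_\omega)+\sigma_0,$$

where $\sigma_0$ is the known covariance of the original $X_i$. Subtracting $\sigma_0$ and integrating over one argument yields $1+\mu_\omega$, and this operation does not increase $L_2$ error. Hence, for every $\beta>0$,

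$$R_\sigma\succeq\frac1n+\sum_{\ell\ge0}\min\Big\{4^{-\beta\ell},\frac{2^\ell\gamma_\ell}{nN}\Big\}.$$

With Lemma A.4(d), this proves the lower bound of Theorem 4.2. If $\beta\le3/2$, $\sigma_\epsilon=0$ and $N$ is fixed, Lemma A.4(b) gives $2^\ell\gamma_\ell\succeq1/(\ell+1)$. In that case $R_\sigma\succeq\log\log n/n$.

*Step 4: at most four observations.* Let $2\le N\le4$, with the uniform design and no errors. Let $L$ be the largest integer with $2^L\le n^{1/(4\beta'+6)}$. By Step 3, we may assume that $n$ is large. Put $\theta_\ell^2=2^{-(N-2)\ell}/n$ and

$$K_\omega(s,t)=\kappa\sum_{\ell=2}^L\theta_\ell\sum_{k,k'}\omega_{\ell kk'}\phi_{\ell k}(s)\phi_{\ell k'}(t).$$

Here $k$ and $k'$ index the dyadic intervals in $[0,1/4]$ and $[3/4,1]$, respectively. By (A.1),

$$\kappa\sum_{\ell,k,k'}\theta_\ell\|\phi_{\ell k}\|_{\mathcal H}\|\phi_{\ell k'}\|_{\mathcal H}\preceq\kappa n^{-1/2}2^{(2\beta'+3)L}\le\kappa.$$

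Choose $\kappa$ so that the left side is at most $1/2$.

Consider two copies $Z_1,Z_2$ of $Z$ with cross-covariance $K_\omega$. The reproducing property gives $|x^\top f(\mathcal S)|\le\|f\|_{\mathcal H}[\mathrm{var}\{x^\top Z(\mathcal S)\}]^{1/2}$. So every finite-dimensional covariance matrix $\Sigma_\omega$ of the pair satisfies

$$\tfrac12\Sigma_0\le\Sigma_\omega\le\tfrac32\Sigma_0,\tag{A.7}$$

where $\Sigma_0$ is the matrix for independent copies. In particular, such a jointly Gaussian pair exists.

Let $\chi_1$ be smooth, equal to 1 on $[0,1/4]$ and 0 on $[1/2,1]$, and put $\chi_2(t)=\chi_1(1-t)$. For small $c_0$, the process $X=c_0(\chi_1Z_1+\chi_2Z_2)$ satisfies Assumption 1. Its covariance on $[0,1/4]\times[3/4,1]$ is $c_0^2K_\omega$.

Let $\mathcal S_1$ and $\mathcal S_2$ be a subject's times in the left and right halves of $\mathcal T$. Given the times, its responses are functions of $Z_1(\mathcal S_1)$ and $Z_2(\mathcal S_2)$. Suppose $\omega$ and $\omega'$ differ only at $(\ell,k,k')$. By (A.7), the divergence between the two Gaussian laws is at most

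$$C\|\Sigma_0^{-1/2}(\Sigma_\omega-\Sigma_{\omega'})\Sigma_0^{-1/2}\|_F^2\preceq\kappa^2\theta_\ell^2\,\mathcal J(\phi_{\ell k};\mathcal S_1)\,\mathcal J(\phi_{\ell k'};\mathcal S_2),$$

where $\|\cdot\|_F$ is the Frobenius norm. This vanishes if either set is empty. Given $|\mathcal S_1|=j$, the two sets are independent uniform samples. Lemma A.5 with $h=\delta$ shows that the conditional mean of $\mathcal J(\phi_{\ell k};\mathcal S_1)$ is at most

$$C\delta^{-1}\cdot\delta\cdot\Big\{\int_0^1(u\vee\delta)^{-2}du\Big\}^{j-1}\preceq2^{(j-1)\ell}.$$

The other factor has conditional mean $O(2^{(N-j-1)\ell})$. The divergence for $n$ subjects is therefore $O(\kappa^2)$. For small $\kappa$, Assouad's lemma gives

$$R_\sigma\succeq\sum_{\ell=2}^L4^\ell\theta_\ell^2=\frac1n\sum_{\ell=2}^L2^{(4-N)\ell}.$$

This has order $\log n/n$ for $N=4$ and order at least $n^{-1+1/(4\beta'+6)}$ for $N\le3$. Together with Steps 2 and 3, it proves Theorem 4.1. □

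### A.3. Technical lemmas

**Lemma A.1.** *Let $2^L\preceq n^{1/2}$. Outside an event of probability $O(1/n)$ determined by $\mathbb Q$, the $L_2(\mathbb Q)$ and $L_2$ norms are equivalent on $\mathcal V_L$. Outside the same event, for $\lambda\in\{\beta,p\}$, every Banach-valued $f$, and $\psi\in\Psi_\ell$ with $\ell\le L$,*

$$\sup_t\|f(t)-P_Lf(t)\|\preceq2^{-\lambda L}\|f\|_{\mathcal C^\lambda},\qquad\Big\|\int f\psi\,d\mathbb Q\Big\|\preceq2^{-(\lambda+1/2)\ell}\|f\|_{\mathcal C^\lambda}.$$

**Proof.** Divide each dyadic interval $J$ of length $2^{-L}$ into $2m$ equal parts. By Chernoff's inequality, except with probability $C2^L\exp(-cn2^{-L})$, every part has $\mathbb Q$-mass within a factor $2M$ of its length.

Let $P$ be a polynomial of degree less than $m$. Apply Lagrange's formula at a minimizer of $|P|$ in every second part. This gives $\sup_JP^2\simeq2^L\int_JP^2\,d\mathbb Q$, and the same relation holds for Lebesgue measure. The norm equivalence follows.

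It also follows that the kernel of $P_L$ is $O(2^L)$. The kernel vanishes unless both arguments lie in the same $J$, and it reproduces polynomials of degree less than $m$. Taylor's formula now gives the first bound. The second is immediate for $\ell=0$. For $\ell\ge1$, subtract the Taylor polynomial at $t_\psi$ and use $\int|\psi|\,d\mathbb Q\preceq2^{-\ell/2}$. □

**Lemma A.2.** *Let $B$ be any of the predictor sets of Section 2, and let $r=q\wedge|B|$. Put $\bar w=1$ if $\ell=0$ or $r=0$, and $\bar w=(\sigma_\epsilon^2+\delta^{2(\beta\wedge r)})^{-1}$ otherwise. Then*

$$0\le w_i\le\bar w,\qquad\mathbb Ew_i\succeq\delta^q\bar w,\qquad\bar w\delta^{2\beta+1}+N^{-1}\preceq\delta V_{\ell,r}\,\mathbb Ew_i.$$

**Proof.** Each set $B$ either has at least $N/(8q)$ elements, or is empty with $N\le4$. In particular, $r<q$ only if $N$ is bounded. The cases $\ell=0$ and $r=0$ are then immediate, as is $w_i\le\bar w$.

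Otherwise, the window $\{t:|t-t_\psi|\le\Delta\}$ has probability at least $1/(2MN)$. So it contains at least $r$ of the times indexed by $B$ with probability at least $c$. Given this event, the first $r$ such times are independent, with density at least $c/\Delta$ on the window.

By symmetry, assume $t_\psi\le1/2$. Put $h=\delta/\Delta=1\wedge N\delta$. For $0\le u_1\le\dots\le u_r\le1$, consider

$$S_k=t_\psi+\frac\Delta{4q}\sum_{l\le k}(u_l+h).$$

These points lie in $\mathcal T$ and in the window. They satisfy $D_k\le\Delta(u_k\vee h)$ and hence (2.1). The map from $u$ to $S$ is injective with Jacobian $\{\Delta/(4q)\}^r$. Thus

$$\mathbb Ew_i\succeq\int_{[0,1]^r}\frac{du}{\sigma_\epsilon^2+\Delta^{2(\beta\wedge r)}\prod_k(u_{(k)}\vee h)^{2\alpha_k}}.$$

Restricting the integral to $[0,h]^r$ gives $\mathbb Ew_i\succeq h^r\bar w\ge\delta^q\bar w$.

Note that $\Delta^{\beta\wedge r}\simeq\Delta^\beta$. If $\delta\le1/N$, then $\mathbb Ew_i\succeq1/\gamma_{\ell,r}$ and $\bar w\delta^{2\beta+1}\le1/N$. If $\delta>1/N$, then $\mathbb Ew_i\succeq\bar w$ and $1/(N\bar w)\preceq\gamma_{\ell,r}/N+\delta^{2\beta+1}$. In both cases the last assertion follows. □

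**Lemma A.3.** *We have $\mathbb E(U_i\mid\mathcal G)=\xi_i$, and $\mathrm{var}(\sum_ic_iU_i\mid\mathcal G)\le\sum_ic_i^2e_i$ for all $\mathcal G$-measurable $c_i$. When the conclusions of Lemma A.1 hold,*

$$w_i\,[\mathbb E\{(\xi_i^2+e_i)^2\mid\mathcal F\}]^{1/2}\preceq2^{-\ell}V_{\ell,r}\,\mathbb Ew_i.$$

**Proof.** Given $\mathcal G$, the target times are a uniform random permutation of the atoms of $\mathbb Q$. Since $\int\psi\pi_i\,d\mathbb Q=0$, the conditional mean is $\xi_i$.

Enumerate the target times as $T_1,\dots,T_{na}$. For $\mathbb Q$-centred functions $f_k$ and $k\ne l$, the covariance of $f_k(T_k)$ and $f_l(T_l)$ is $-\int f_kf_l\,d\mathbb Q/(na-1)$. The variance of $\sum_kf_k(T_k)$ is therefore

$$\frac{na}{na-1}\sum_k\int f_k^2\,d\mathbb Q-\frac1{na-1}\int\Big(\sum_kf_k\Big)^2d\mathbb Q\le2\sum_k\int f_k^2\,d\mathbb Q.$$

Apply this to the centred versions of $c_i\psi(F_i-\pi_i)/a$. The target errors add at most $\sigma_\epsilon^2\sum_ic_i^2/a$, and the variance bound follows.

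For a usable subject, let $\epsilon_{(k)}$ be the error at $S_k$. Then

$$F_i(t)-\pi_i(t)=\{F_i[S_1,\dots,S_{r-1},t]-F_i[S_1,\dots,S_r]\}\prod_{k<r}(t-S_k)-\sum_k\epsilon_{(k)}\prod_{l\ne k}\frac{t-S_l}{S_k-S_l}.$$

The Hermite–Genocchi formula writes each divided difference as an integral of $F_i^{(r-1)}$ over convex combinations of its nodes. The expression in braces thus has conditional $L_4$ norm $O(|t-S_r|^{\alpha_r})$ given $\mathcal F$.

On the support of $\psi$, we have $|t-S_l|\le2D_l$. Condition (2.1) gives $|S_k-S_l|\ge D_l/(4q)$ for all $k\ne l$. Hence $F_i(t)-\pi_i(t)$ has conditional $L_4$ norm $O(w_i^{-1/2})$ on this support. The same is trivially true if $\ell=0$ or $r=0$.

By Lemma A.1, $\xi_i$ has conditional $L_4$ norm $O(\delta^{\beta+1/2})$. Minkowski's inequality and $a\simeq N$ bound the left side of the last assertion by $C(\bar w\delta^{2\beta+1}+N^{-1})$. Now apply Lemma A.2. □

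**Lemma A.4.**

*(a) $\Lambda_r$ is nondecreasing in $r$ and nonincreasing in $h$ and $z$. Also $\Lambda_r(h/2,z)\le4^\beta\Lambda_r(h,z)$.*

*(b) Let $I_\alpha(h)=\int_0^1(u\vee h)^{-2\alpha}du$, which has order $1$, $\log(e/h)$ or $h^{1-2\alpha}$ according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. Then $\Lambda_1(h,0)=I_{\alpha_1}(h)$. If $\beta>1$, then $\Lambda_2(h,0)\simeq h^{-1}I_{\alpha_2}(h)$.*

*(c) If $\beta\ge1$ and $r\ge1$, then $1/\Lambda_r(h,z)\preceq z^2+z+h$.*

*(d) Suppose $b=r\wedge\lfloor\beta\rfloor\ge2$. Let $H(z)=z^2+z/\log^{b-1}(e+1/z)$, with $H(0)=0$. Then*

$$H(z)\preceq1/\Lambda_r(h,z)\preceq H(z)+h^{3/2}.$$

**Proof.** (a) Adding a coordinate can only lower the order statistics, and it adds a factor that is at most 1. The other claims follow from the definition and $\sum_k\alpha_k\le\beta$.

(b) For $\Lambda_2$, integrate over the smaller coordinate first. The integral $\int_0^u(v\vee h)^{-2}dv$ is at most $2/h$, and is at least $1/(2h)$ for $u\ge h/2$. That range of $u$ carries at least half of $I_{\alpha_2}(h)$.

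(c) Restrict the integral $\Lambda_1$ to $u\le1\wedge(z\vee h)$.

(d) For $z\ge1/2$, all three expressions have order $z^2$. In general, a product of $b$ uniform variables has density $\log^{b-1}(1/x)/(b-1)!$. So, for every $z>0$,

$$\int_{[0,1]^b}\frac{du}{z^2+\prod_ku_k^2}\preceq z^{-1}\log^{b-1}(e+1/z).$$

This gives the first inequality when $r=b$. Otherwise $r=b+1$ and $\alpha_r<1$. Fix the largest coordinate $v$, apply the last display with $zv^{-\alpha_r}$ in place of $z$, and use $\int_0^1v^{-\alpha_r}dv<\infty$.

For the second inequality, first suppose $h^{3/2}\le z\le1/2$. Restrict $\Lambda_b$ to the region

$$u_1\in[z^{1/2},z^{1/3}],\qquad u_2,\dots,u_{b-1}\in[z^{1/(4b)},1],\qquad u_b\le\frac z{u_1\cdots u_{b-1}}.$$

The bound on $u_b$ lies in $[z^{2/3},1]\subset[h,1]$, so $\prod_k(u_k\vee h)\le z$ on this region. Its volume has order $z\log^{b-1}(1/z)$. Hence $\Lambda_r\ge\Lambda_b\succeq1/H(z)$. If $z<h^{3/2}$, use $\Lambda_r(h,z)\ge\Lambda_r(h,h^{3/2})\succeq h^{-3/2}$. □

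**Lemma A.5.** *Let $q'$ and $\alpha_k'$ be defined from $\beta'$ as in Section 1.2. Let $0<h\le1$, and let $g$ be a translate of $\phi(\cdot/h)$, supported in an interval of length $h$. Suppose the finite set $\mathcal S$ has a point $x_0$ in that interval. Let $d_1\le d_2\le\cdots$ be the distances from $x_0$ to the other points of $\mathcal S$, truncated to $[h,1]$, with $d_k=1$ if there is no $k$th point. Then*

$$\mathcal J(g;\mathcal S)\preceq1/v,\qquad v=\prod_{k=1}^{q'}d_k^{2\alpha_k'}.$$

**Proof.** Put $D=d_{q'}$. If $D\le2h$, then (A.1) gives $\mathcal J\le\|g\|_{\mathcal H}^2\preceq h^{-2\beta'}\preceq1/v$.

Suppose $D>2h$. Let $x_0,\dots,x_j$ be the points of $\mathcal S$ at distance less than $D$ from $x_0$, in order of distance. Then $j<q'$. Let $P$ be the polynomial of degree at most $j$ that interpolates $g$ at these points. Fix a smooth $\chi$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$, and set

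$$f(x)=P(x)\,\chi\{(x-x_0)/D\}.$$

The cutoff equals 1 on the support of $g$, so $f=g$ on all of $\mathcal S$.

We claim that $|g[x_0,\dots,x_i]|\preceq(d_1\cdots d_i)^{-1}$ for $i\le j$. Let $x_0,\dots,x_l$ be those of these nodes that lie within $2h$ of $x_0$. Since $g$ vanishes at the others, the divided difference equals $\widetilde g[x_0,\dots,x_l]$, where

$$\widetilde g(x)=g(x)\Big/\prod_{l<k\le i}(x-x_k).$$

On the support of $g$, we have $|x-x_k|\ge d_k/2\ge h$ for $k>l$. Hence $|\widetilde g^{(l)}|\preceq h^{-l}\prod_{l<k\le i}d_k^{-1}$. Since $d_1,\dots,d_l\le2h$, the claim follows.

Newton's formula now gives $|P|\preceq\prod_{k<q'}(D/d_k)$ on $[x_0-D,x_0+D]$. Rescale this interval to $[-1,1]$, and use (A.1) and the equivalence of norms on polynomials of degree less than $q'$. We obtain

$$\|f\|_{\mathcal H}^2\preceq D^{-2\beta'}\prod_{k<q'}(D/d_k)^2=1/v.\qquad\square$$
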